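\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{hyperref}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled]{algorithm2e}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Sym}{\mathrm{Sym}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Non-Abelian Sparsification of Simplicial Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The up Laplacian of a $2$-dimensional simplicial complex measures how far real numbers placed on the edges are from summing to zero around the triangles. If the complex has $n_1$ edges, this measurement can be preserved with $O(n_1)$ reweighted triangles. When the edges carry permutations or unitary matrices, the same measurement gives the defect of a near-covering or the Wilson action of a gauge field. A spectral sparsifier need not preserve these, and it may change the fundamental group.

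We determine how many triangles are needed to serve all coefficient groups at once. Every weighted $2$-complex has a reweighted subcomplex with $O(n_1^{5/4}/\epsilon^2)$ triangles that preserves, within a factor $1\pm\epsilon$, the energy of every $1$-cochain over every group, for every invariant cost that is a squared Hilbert distance. The bound has no logarithmic factor and does not depend on the order or dimension of the group. The subcomplex is found in expected polynomial time. It retains the spectrum of the up Laplacian, the fundamental group and the non-abelian Cheeger constants. For each fixed $\epsilon$, the size is optimal up to a constant factor.
\end{abstract}

\section{Introduction}

Data on the edges of a network often take values in a group. An edge may record a difference of scores, a matching between two sets of features, or a rotation between two viewpoints. Such data are consistent on a triangle if their product around it is the identity. A weighted simplicial complex specifies which triangles are tested and how much each test counts. There can be far more triangles than edges, so one would like a short list of tests that reports nearly the same total inconsistency on all data.

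\para{Simplicial complexes with group coefficients.}
For real data and squared error, the total inconsistency is the quadratic form of the up Laplacian. For permutations and Hamming distance, it measures how far a covering of the $1$-skeleton is from extending over the triangles, and it underlies the stability theory of coverings and homomorphisms~\cite{CL,DM}. For unitary matrices it is the Wilson action of lattice gauge theory~\cite{Wilson}.

The corresponding problem for graphs, with data on the vertices, does not depend on the group. Each of these costs is a squared distance in a Hilbert space, so a spectral sparsifier of the graph preserves all of them, one coordinate at a time. We ask what happens one dimension higher:
\begin{quote}
\emph{How many triangles does a sparsifier need if it must work for every coefficient group?}
\end{quote}
The non-abelian coboundary is defined only for data on vertices and edges, so this is the one remaining dimension in which the question arises. Throughout, $n_i$ is the number of $i$-simplices.

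\para{Sparsification of simplicial complexes and codes.}
Osting, Palande and Wang~\cite{OPW} extended the sampling method of Spielman and Srivastava~\cite{SS} to the up Laplacian, using $O(n_1\log n_1/\epsilon^2)$ triangles; see~\cite{SSGT} for later computational work. The theorem of Batson, Spielman and Srivastava~\cite{BSS} removes the logarithm. For a fixed finite abelian group, code sparsification~\cite{KPS1,KPS2} preserves the weight of the inconsistent triangles at nearly linear size. Size $O(n_1/\epsilon^2)$ is now known for real data with absolute error, by Reis and Rothvoss~\cite{RR26}, and for $\F_2$, by Basu, Kothari, Meka and Tudose~\cite{BKMT}. There are also sparsifiers for Cayley graphs and subgroup codes over a non-abelian group $G$~\cite{BG,HLMPZ}. Their size grows with $|G|$, and they do not apply here, because non-abelian coboundaries do not form a subgroup.

The difficulty is visible on the complete complex, the first test case in~\cite{OPW}. All its triangles have the same generalized effective resistance, so they are sampled uniformly. By a theorem of Babson, Hoffman and Kahle~\cite{BHK}, for any fixed $\gamma>0$, taking $n_0^{5/2-\gamma}$ uniform samples gives a complex that with high probability is not simply connected. Some group-valued data then pass every sampled test and fail one of the original tests.

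The closest earlier result concerns the cost that only records whether a triangle is consistent. Brakensiek and Guruswami~\cite{BG} sparsify any unweighted family of $\{0,1\}$-valued tests to its non-redundancy, up to a factor $O(\epsilon^{-2}\log^6 n_2)$. Brown, Erd\H{o}s and S\'os~\cite{BES} showed that a complex containing no sphere has $O(n_0^{5/2})$ triangles, and a triangle on a sphere is a redundant test. Together these give size $O(\epsilon^{-2}n_0^{5/2}\log^6 n_0)$ for that one cost. For Hamming distance on $\Sym(N)$ or the Wilson action on $U(N)$, we know of no earlier nontrivial bound independent of $N$.

\para{Contributions.}
We call a sparsifier \emph{universal} if it serves every group with every invariant cost that is a squared Hilbert distance. Let $\kappa\le\sqrt{2n_1}$ be the degeneracy of the $1$-skeleton.
\begin{itemize}
\item We prove that every weighted $2$-complex has a universal sparsifier with $O(n_1\sqrt\kappa/\epsilon^2)$ triangles, and we find one in expected polynomial time; see Theorem~\ref{thm:main}. The size is $O(n_1^{5/4}/\epsilon^2)$, and hence $O(n_0^{5/2}/\epsilon^2)$.
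\item We deduce that this one subcomplex retains the fundamental group and the Cheeger constants over all groups; see Corollary~\ref{cor:cheeger}.
\item We give complexes that require $\Omega(n_1^{5/4}/\epsilon)$ triangles, for all $\epsilon\ge n_1^{-1/4}$; see Theorem~\ref{thm:lower}. For fixed $\epsilon$, the answer to our question is therefore $\Theta(n_1^{5/4})$.
\item We show that the Hilbert space assumption cannot be dropped; see Proposition~\ref{prop:metric}.
\end{itemize}
Section~\ref{sec:background} contains the definitions. Section~\ref{sec:algorithm} gives the algorithm and its analysis, Section~\ref{sec:cheeger} the consequences, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:discussion} describes two points left open: the exact dependence on $\epsilon$, and lower bounds that use only finite or compact groups.

\section{Background}
\label{sec:background}

\para{Simplicial complexes.}
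Let $K$ be a finite $2$-dimensional simplicial complex with triangle set $S_2(K)$ and weights $w_f>0$ for $f\in S_2(K)$. The \emph{degeneracy} $\kappa$ is the largest minimum degree of a subgraph of the $1$-skeleton, so $\kappa(\kappa+1)\le 2n_1$. By repeatedly removing a vertex of least degree, we order the vertices so that each has at most $\kappa$ later neighbors. We fix this order and put
\[
\Lambda=n_1\sqrt\kappa\le 2^{1/4}n_1^{5/4}.
\]

\para{Cochains and their energy.}
A \emph{cost} on a group $G$ is a function $\psi\colon G\to[0,\infty)$ that is constant on conjugacy classes and satisfies
\[
\psi(g^{-1}h)=\|\phi(g)-\phi(h)\|^2\qquad(g,h\in G)
\]
for some map $\phi$ from $G$ to a real Hilbert space. In other words, $\psi$ is a conditionally negative definite class function with $\psi(1)=0$. A \emph{cochain} $\alpha$ assigns an element $\alpha_{xy}=\alpha_{yx}^{-1}$ of $G$ to each oriented edge. Its \emph{energy} is
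\[
\En_K(\alpha)=\sum_{f=xyz\in S_2(K)}w_f\,\psi(\alpha_{xy}\alpha_{yz}\alpha_{zx}).
\]
The terms do not depend on the order in which $x,y,z$ are listed. The main examples are the following.
\begin{enumerate}
\item $G=\R$ and $\psi(g)=g^2$. Then $\En_K(\alpha)=\alpha^T\mathcal L_K\alpha$, where $\mathcal L_K$ is the $1$-dimensional up Laplacian with unit edge weights, as in~\cite{OPW}.
\item $G$ is arbitrary and $\psi(g)=1$ for all $g\neq1$. We call this the \emph{discrete cost}. Here $\phi(g)=\delta_g/\sqrt2\in\ell^2(G)$.
\item $G=U(N)$ and $\psi(g)=1-\frac1N\mathrm{Re}\,\mathrm{tr}\,g$, with $\phi(g)=g/\sqrt{2N}$ in the Frobenius norm. The energy is the Wilson action.
\item $G=\Sym(N)$ and $\psi(g)$ is the fraction of points moved by $g$. This is the restriction of the previous example to permutation matrices.
\end{enumerate}

\para{Universal sparsification.}
Let $0<\epsilon<1$. Let $J$ be a subcomplex of $K$ with the same $1$-skeleton and with its own positive triangle weights. We say that $J$ is a \emph{universal $\epsilon$-sparsifier} of $K$ if
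\begin{equation}\label{eq:def}
(1-\epsilon)\,\En_K(\alpha)\le\En_J(\alpha)\le(1+\epsilon)\,\En_K(\alpha)
\end{equation}
for every group, every cost on it and every cochain. The first example shows that this implies $(1-\epsilon)\mathcal L_K\preceq\mathcal L_J\preceq(1+\epsilon)\mathcal L_K$.

\para{Convex geometry.}
The support function of $A\subset\R^m$ is $h_A(\xi)=\sup_{a\in A}\langle\xi,a\rangle$, and its polar is $A^\circ=\{h_A\le1\}$. If closed convex sets $A,A'$ have a common interior point, then
\begin{equation}\label{eq:infconv}
h_{A\cap A'}(\xi)=\min_{z}\,\bigl(h_A(\xi-z)+h_{A'}(z)\bigr);
\end{equation}
see~\cite[Corollary 16.4.1]{Rock}. For a convex body $A=-A$, the Blaschke--Santal\'o inequality~\cite{Schneider} gives
\begin{equation}\label{eq:santalo}
\vol(A)\vol(A^\circ)\le\vol(B_2^m)^2\le(2\pi\mathrm e/m)^m,
\end{equation}
where $B_2^m$ is the Euclidean unit ball.

\section{Sparsification over all groups}
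\label{sec:algorithm}

We first replace cochains by configurations of vectors in which the group no longer appears. We then show that these configurations correlate weakly with random coefficients on the triangles, and use this to delete a quarter of the triangles at a time.

Several ideas are borrowed. Passing to the common link of two vertices is the device of~\cite{BES}, and our use of the Cauchy--Schwarz inequality resembles the refutation of random constraints of odd arity~\cite{AOW}. Sparsification by repeated partial coloring follows Reis and Rothvoss~\cite{RR20,RR26}. Finding a partial coloring by maximizing a random linear function is due to Eldan and Singh~\cite{ES}.

\para{Frames.}
The \emph{apex} of a triangle is its last vertex, and the opposite edge is its \emph{base}. Let $F\subset S_2(K)$. For an ordered pair of distinct vertices $x,x'$, define a graph $\Gamma_{xx'}$ as follows. Its vertices are the common neighbors of $x$ and $x'$ that precede both. Its edges are the pairs $yz$ of such vertices with $xyz\in F$ and $x'yz\in F$. If $y$ has $d^+(y)$ later neighbors, then
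\begin{equation}\label{eq:wedges}
\sum_{x\ne x'}|V(\Gamma_{xx'})|\le\sum_y d^+(y)^2\le n_1\kappa .
\end{equation}
A \emph{frame} on $F$ consists of vectors $p_f$ for $f\in F$ and $q^{xx'}_y$ for $y\in V(\Gamma_{xx'})$, in some Euclidean space, such that
\begin{equation}\label{eq:flip}
\|p_{xyz}-p_{x'yz}\|^2=\|q^{xx'}_y-q^{xx'}_z\|^2\qquad\text{for every edge $yz$ of every $\Gamma_{xx'}$.}
\end{equation}

\begin{lemma}\label{lem:frame}
For every group, cost and cochain there is a frame on $S_2(K)$ with $\|p_{xyz}\|^2=\psi(\alpha_{xy}\alpha_{yz}\alpha_{zx})$ for all triangles $xyz$.
\end{lemma}

\begin{proof}
For a triangle with $y<z<x$, and for $y\in V(\Gamma_{xx'})$, set
\[
p_{xyz}=\phi(\alpha_{yx}\alpha_{xz})-\phi(\alpha_{yz}),\qquad q_y^{xx'}=\phi(\alpha_{xy}\alpha_{yx'}).
\]
The norm of $p_{xyz}$ is as claimed. The two sides of~\eqref{eq:flip} are $\psi(\alpha_{zx}\alpha_{xy}\alpha_{yx'}\alpha_{x'z})$ and $\psi(\alpha_{x'z}\alpha_{zx}\alpha_{xy}\alpha_{yx'})$, and these two products are conjugate.
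\end{proof}

Thus~\eqref{eq:flip} says that the cost of a quadrilateral can be computed across either diagonal. This is the only property of groups that we use. For positive weights $w$ on $F$, define
\[
\Cone(F,w)=\bigl\{(w_f\|p_f\|^2)_{f\in F}:\ (p,q)\text{ is a frame on }F\bigr\}.
\]
Frames can be scaled and added orthogonally, so this is a convex cone. We may translate the vectors $q$ on each component of each $\Gamma_{xx'}$ so that one of them is zero. All of them then have norm at most $2n_0\max_f\|p_f\|$, and compactness of bounded sets of Gram matrices shows that the cone is closed. A frame on $F$ restricts to a frame on any subset of $F$.

\para{Sparsification algorithm.}
Fix the constants $\theta=10^{-3}$, $C_0=8000/\theta$ and $C=(30C_0)^2$, which we have not tried to optimize. For a weighted set $F$ of $t$ triangles, put $\eta=C_0\sqrt{\Lambda/t}$ and
\[
P(F,w)=\bigl\{s\in[-1,1]^F:\ |\langle s,a\rangle|\le\eta\|a\|_1\ \text{ for all }a\in\Cone(F,w)\bigr\}.
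\]
If $s\in P(F,w)$, then replacing $w_f$ by $(1+s_f)w_f$ changes every energy by a factor within $1\pm\eta$. Algorithm~\ref{alg} looks for such an $s$ with many coordinates near $-1$.

\begin{algorithm}[ht]
\caption{$J=\mathbf{UniversalSparsify}(K,\epsilon)$}\label{alg}
\KwData{A weighted $2$-complex $K$ and a number $0<\epsilon<1$.}
\KwResult{A universal $\epsilon$-sparsifier $J$ of $K$.}
$F:=S_2(K)$\;
\While{$t:=|F|>C\Lambda/\epsilon^2$}{
Draw $\xi$ uniformly from $[-1,1]^F$\;
Find $s\in P(F,w)$ that maximizes $\langle\xi,s\rangle$ up to an additive error $\theta\eta$\;
\If{$|s_f|\ge1-\eta$ for at least $t/2$ triangles}{
Replace $s$ by $-s$ if needed, so that $s_f\le-1+\eta$ for at least $t/4$ triangles\;
Delete these triangles from $F$, and multiply each remaining $w_f$ by $1+s_f$\;
}
}
Return the $1$-skeleton of $K$ with the triangles $F$ and the weights $w$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
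Let $K$ be a weighted $2$-complex and $0<\epsilon<1$. Algorithm~\ref{alg} stops after an expected $O(\log n_2)$ iterations and returns a universal $\epsilon$-sparsifier of $K$ with at most
\[
C\,n_1\sqrt\kappa/\epsilon^2=O\bigl(n_1^{5/4}/\epsilon^2\bigr)
\]
triangles. For rational input it runs in expected polynomial time.
\end{theorem}

The proof has three steps. The first is an estimate for graphs in which the dimension of the vectors does not appear.

\begin{lemma}\label{lem:graph}
Consider a graph with $v$ vertices, $m$ edges and edge coefficients $c_e>0$. Let $\zeta_e$ be independent random variables in $[-1,1]$ with mean zero. Then
\[
\Exp\sup_q\Bigl|\sum_{e=yz}\zeta_e\,c_e\|q_y-q_z\|^2\Bigr|\le11\sqrt{vm},
\]
where $q$ ranges over all families of Euclidean vectors with $c_e\|q_y-q_z\|^2\le1$ on every edge.
\end{lemma}

\begin{proof}
Orient the edges. The vectors $(\sqrt{c_e}\,(\lambda_y-\lambda_z))_{e=yz}$ with $\lambda\in\R^v$ form a subspace of $\R^m$ of dimension at most $v$. Let $B$ be its unit ball in the $\ell_4$ norm, and set
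\[
M=\max_{u,u'\in B}\sum_e\zeta_eu_eu'_e .
\]
The ball $B$ has a $\frac14$-net of at most $9^v$ points, and by bilinearity $M$ is at most twice the maximum over pairs of net points. For each pair, $\sum_e(u_eu_e')^2\le1$, so by Hoeffding's lemma the sum is subgaussian with variance proxy $1$. Hence $\Exp M\le2\sqrt{2\ln 81^v}\le6\sqrt v$.

Now fix $\zeta$ and an admissible $q$. Let $\gamma$ be a standard Gaussian vector and put $u_e=\sqrt{c_e}\langle\gamma,q_y-q_z\rangle$. The vector $u$ lies in our subspace, $\Exp_\gamma u_e^2=c_e\|q_y-q_z\|^2\le1$, and $\Exp_\gamma u_e^4\le3$. Therefore
\[
\Bigl|\sum_e\zeta_ec_e\|q_y-q_z\|^2\Bigr|=\Bigl|\Exp_\gamma\sum_e\zeta_eu_e^2\Bigr|\le M\,\Exp_\gamma\|u\|_4^2\le M\sqrt{3m}.
\]
Since $6\sqrt3<11$, the lemma follows.
\end{proof}

The second step is the main estimate. Equation~\eqref{eq:flip} controls only differences between the vectors $p_f$, whereas the energy involves their norms. To connect the two, we measure light triangles against the average of heavier triangles with the same base.

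\begin{proposition}\label{prop:width}
Let $F$ be a set of $t$ triangles with arbitrary positive weights $w$, and let $\xi$ be uniform in $[-1,1]^F$. Then
\[
\Exp\sup\bigl\{|\langle\xi,a\rangle|:\ a\in\Cone(F,w)\cap[0,1]^F\bigr\}\le500\sqrt{\Lambda t}.
\]
\end{proposition}

\begin{proof}
We use induction on $t$. The left side is at most $t$, which suffices when $t\le4\Lambda$. So let $t>4\Lambda$ and put $k=\lfloor t/(4n_1)\rfloor$. Then $k\ge1$ and $k\ge t/(8n_1)$.

\emph{Blocks.} Divide the triangles of $F$ with a given base into blocks of size $2k$, leaving fewer than $2k$ unused. In total at most $2kn_1\le t/2$ triangles are unused. The apexes in a block are later neighbors of one vertex. If $b$ is the number of blocks, we therefore have
\begin{equation}\label{eq:blocks}
t/4\le kb\le t/2,\qquad b\le4n_1,\qquad 2k\le\kappa .
\end{equation}
In each block, let $H$ consist of $k$ triangles of largest weight, let $L$ consist of the others, and let $w_*$ be the smallest weight in $H$. Let $F_1$ be the union of the sets $L$. All suprema below are over frames on $F$ with $a_f:=w_f\|p_f\|^2\le1$ for every $f\in F$. We claim that
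\begin{equation}\label{eq:claim}
\Exp\sup\Bigl|\sum_{f\in F_1}\xi_fa_f\Bigr|\le56\sqrt{\Lambda t}.
\end{equation}
The proposition then follows from the inductive hypothesis for $F\setminus F_1$, because this set has at most $3t/4$ elements and $56+500\sqrt{3/4}<500$.

\emph{Two identities.} Write $D_{ff'}=\|p_f-p_{f'}\|^2$. In one block, define
\[
\bar p=\frac1k\sum_{h\in H}p_h,\qquad \beta=\frac1k\sum_{h\in H}\|p_h\|^2,\qquad
\sigma=\sum_{f\in L}\xi_f\frac{w_f}{w_*},\qquad \rho=\sum_{f\in L}\xi_f\frac{w_f}{\sqrt{w_*}}\,p_f .
\]
Note that $\|\bar p\|^2\le\beta\le1/w_*$. Expanding $D_{fh}$ and averaging over $h\in H$ gives $\|p_f\|^2=\frac1k\sum_hD_{fh}-\beta+2\langle p_f,\bar p\rangle$. Hence
\begin{equation}\label{eq:id1}
\sum_{f\in L}\xi_fa_f=\frac1k\sum_{f\in L,\,h\in H}\xi_fw_fD_{fh}-\sigma w_*\beta+2\langle\rho,\sqrt{w_*}\,\bar p\rangle .
\end{equation}
From $2\langle p_f,p_{f'}\rangle=\|p_f\|^2+\|p_{f'}\|^2-D_{ff'}$ we also obtain
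\begin{equation}\label{eq:id2}
\|\rho\|^2=\sigma\sum_{f\in L}\xi_fa_f-\frac12\sum_{\substack{f,f'\in L\\ f\ne f'}}\xi_f\xi_{f'}\frac{w_fw_{f'}}{w_*}D_{ff'} .
\end{equation}
Define the following sums over all blocks:
\[
Y_0=\sum_{\text{blocks}}|\sigma|,\qquad
Y_1=\sum_{\text{blocks}}\ \sum_{f\in L,\,h\in H}\xi_fw_fD_{fh},\qquad
Y_2=\sum_{\text{blocks}}\ \sum_{\substack{f,f'\in L\\ f\ne f'}}\xi_f\xi_{f'}\frac{w_fw_{f'}}{w_*}D_{ff'} .
\]
By~\eqref{eq:id2}, the sum of $\|\rho\|^2$ over the blocks is at most $kY_0+|Y_2|/2$. Summing~\eqref{eq:id1} and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:master}
\Bigl|\sum_{f\in F_1}\xi_fa_f\Bigr|\le\frac{|Y_1|}{k}+Y_0+2\sqrt{b\,\bigl(kY_0+|Y_2|/2\bigr)} .
\end{equation}

\emph{Estimates.} The variable $Y_0$ does not depend on the frame. Since $w_f\le w_*$ on $L$, we have $\Exp Y_0\le b\sqrt k\le4\Lambda$ by~\eqref{eq:blocks}.

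For $Y_1$ and $Y_2$, the inequality $D_{ff'}\le2/w_f+2/w_{f'}$ shows that
\[
w_fD_{fh}\le4,\qquad \frac{w_fw_{f'}}{w_*}D_{ff'}\le4\qquad(f,f'\in L,\ h\in H).
\]
Each of $Y_1,Y_2$ has at most $bk^2$ terms, indexed by ordered pairs of triangles with a common base. Sort the terms by the ordered pair $(x,x')$ of apexes, and let $m_{xx'}$ be the number of terms with this pair. These terms have distinct bases, which are edges of $\Gamma_{xx'}$. In particular no two of them share a triangle, so their random coefficients, $\xi_f$ or $\xi_f\xi_{f'}$, are independent and have mean zero. By~\eqref{eq:flip}, their sum is $4$ times a sum of the kind in Lemma~\ref{lem:graph}, on a subgraph of $\Gamma_{xx'}$. Using~\eqref{eq:wedges} and~\eqref{eq:blocks}, we find for $i=1,2$ that
\[
\Exp\sup|Y_i|\le44\sum_{x\neq x'}\sqrt{|V(\Gamma_{xx'})|\,m_{xx'}}\le44\sqrt{n_1\kappa\cdot bk^2}\le88k\Lambda .
\]
By~\eqref{eq:master} and Jensen's inequality, the left side of~\eqref{eq:claim} is at most $92\Lambda+2\sqrt{48kb\Lambda}$. Since $\Lambda<t/4$ and $kb\le t/2$, this is at most $(46+2\sqrt{24})\sqrt{\Lambda t}<56\sqrt{\Lambda t}$.
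\end{proof}

The third step turns this additive estimate into a deletion with small relative error.

\begin{lemma}\label{lem:color}
In each iteration of Algorithm~\ref{alg}, with probability at least $1/2$ we have $|s_f|\ge1-\eta$ for at least $t/2$ triangles.
\end{lemma}

\begin{proof}
Let $Q=\{a\in\Cone(F,w):\|a\|_1\le1\}$, a compact convex set. Then $P=P(F,w)$ is the intersection of the cube with $\eta\,(\mathrm{conv}(Q\cup-Q))^\circ$, and both sets contain $0$ in their interiors. By~\eqref{eq:infconv},
\[
h_P(\xi)=\min_{a,a'\in\Cone(F,w)}\ \|\xi-a+a'\|_1+\eta\|a+a'\|_1 .
\]
Take a minimizing pair and put $\nu=\xi-a+a'$. Every $s\in P$ satisfies $\langle a-a',s\rangle\le\eta\|a+a'\|_1$, and so
\[
h_P(\xi)-\langle\xi,s\rangle\ge\sum_f|\nu_f|\,(1-|s_f|).
\]
For the vector found by the algorithm, the left side is at most $\theta\eta$. Thus $|s_f|\ge1-\eta$ whenever $|\nu_f|\ge\theta$.

Suppose that $|\nu_f|<\theta$ for more than $t/2$ triangles. Since $\eta\|a+a'\|_1\le h_P(\xi)\le t$, at most $t/4$ triangles have $a_f+a_f'>4/\eta$. Hence there is a set $S\subset F$ of size $m=\lceil t/4\rceil$ with
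\[
\xi|_S\in A_S:=\frac4\eta\,(B_S-B_S)+[-\theta,\theta]^S,\qquad\text{where }B_S=\Cone(S,w)\cap[0,1]^S .
\]
It remains to show that such a set is unlikely to exist.

Fix $S$. The set $A_S$ is a symmetric convex body that does not depend on $\xi$. By Proposition~\ref{prop:width} and $t\le4m$,
\[
\Exp\, h_{A_S}(\xi|_S)\le\frac{4000}{\eta}\sqrt{\Lambda m}+\theta m\le\frac{8000}{C_0}m+\theta m=2\theta m .
\]
By Markov's inequality, $4\theta m\,A_S^\circ$ contains at least half of the cube $[-1,1]^S$, so $\vol(A_S^\circ)\ge(4\theta m)^{-m}$. By~\eqref{eq:santalo}, $\vol(A_S)\le(8\pi\mathrm e\theta)^m$. Therefore $\xi|_S\in A_S$ with probability at most $(4\pi\mathrm e\theta)^m$. There are $\binom tm\le(4\mathrm e)^m$ choices of $S$, and $(16\pi\mathrm e^2\theta)^m<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:color}, each iteration succeeds with probability at least $1/2$, and a successful iteration deletes at least a quarter of the triangles. This bounds the expected number of iterations. The bound on the size is the stopping condition.

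Fix a group, a cost and a cochain, and consider a successful iteration. By Lemma~\ref{lem:frame}, the weighted costs of the current triangles form a vector $a\in\Cone(F,w)$, and the current energy is $\|a\|_1$. The new energy is $\|a\|_1+\langle s',a\rangle$, where $s'$ is obtained from $s$ by rounding the coordinates in $[-1,-1+\eta]$ to $-1$. Since $P=-P$, we have $s\in P$ even if its sign was changed. Also $\|s-s'\|_\infty\le\eta$. The energy therefore changes by a factor within $1\pm2\eta$.

In the last successful iteration, $\eta<C_0\epsilon/\sqrt C=\epsilon/30$. Going backwards through the successful iterations, $\eta$ is multiplied by at most $\sqrt{3/4}$ at each step. The sum of the numbers $2\eta$ is thus at most $\frac{\epsilon}{15}(1-\sqrt{3/4})^{-1}<\epsilon/2$. The total change is a factor between $1-\epsilon/2$ and $\mathrm e^{\epsilon/2}\le1+\epsilon$, which proves~\eqref{eq:def}. The running time is treated in Appendix~\ref{sec:complexity}.
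\end{proof}

\section{Fundamental groups and non-abelian Cheeger constants}
\label{sec:cheeger}

\para{Cheeger constants with group coefficients.}
Let $Z^1(K,G)$ be the set of \emph{cocycles}, the cochains whose product around every triangle is the identity. Fix positive edge weights $w_e$, the same for $K$ and its sparsifiers, and put $\dist(\alpha,\alpha')=\sum_ew_e\psi(\alpha_e^{-1}\alpha'_e)$. Define
\[
h(K;G,\psi)=\inf_\alpha\frac{\En_K(\alpha)}{\dist(\alpha,Z^1(K,G))},
\]
where the infimum is over cochains for which the denominator is positive. For $\Sym(N)$, constants of this kind measure whether near-coverings of $K$ are close to coverings~\cite{CL,DM}.

\begin{corollary}\label{cor:cheeger}
Let $K$ be connected and let $J$ be the subcomplex given by Theorem~\ref{thm:main}. The inclusion $J\subset K$ induces an isomorphism of fundamental groups, and for every group $G$ and cost $\psi$,
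\[
(1-\epsilon)\,h(K;G,\psi)\le h(J;G,\psi)\le(1+\epsilon)\,h(K;G,\psi).
\]
\end{corollary}

\begin{proof}
Applying~\eqref{eq:def} to the discrete cost shows that $Z^1(J,G)=Z^1(K,G)$ for every $G$. The two Cheeger constants thus have the same denominators, and~\eqref{eq:def} compares the numerators.

The map $\pi_1(J)\to\pi_1(K)$ is onto, and its kernel is normally generated by the boundaries of the deleted triangles. Choose a rooted spanning tree. Assign to each oriented edge the class in $\pi_1(J)$ of the loop obtained by joining its ends to the root along the tree. We call this the \emph{tautological cochain} of $J$. Its product around a closed path is trivial exactly when the path is null-homotopic in $J$. It is a cocycle of $J$, hence of $K$, and so the kernel is trivial.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

\subsection{Optimality of the size}

\para{Construction.}
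We use the standard facts that a parabola is a Sidon set and that links of girth six give nonpositive curvature. The resulting complexes have the same density as the sphere-free complexes of~\cite{BES}.

Let $\ell$ be an odd prime. Consider the complete tripartite graph whose parts $X,Y,Z$ are copies of $\F_\ell^2$. It has $n_0=3\ell^2$, $n_1=3\ell^4$ and $\kappa=2\ell^2$. For $j\in\F_\ell$, define
\[
\Pi_j=\{(u,u^2+j):u\in\F_\ell\},\qquad T_j=\{(x,y,z)\in X\times Y\times Z:\ x+y+z\in\Pi_j\}.
\]
The sets $T_j$ are disjoint, and each has $\ell^5$ elements. For $1\le r\le\ell$, let $K_{\ell,r}$ consist of the graph and the triangles of $T_1\cup\dots\cup T_r$, with unit weights.

\begin{lemma}\label{lem:shatter}
For every $j$ and every $S\subset T_j$, there is a cochain $\alpha^S$, over some group, whose product around a $3$-cycle of the graph is trivial exactly when that cycle bounds a triangle of $S$.
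\end{lemma}

\begin{proof}
Let $K_S$ consist of the graph and the triangles of $S$. Its vertex links are bipartite graphs. Suppose that the link of $x$ contains a $4$-cycle $y,z,y',z'$. Then
\[
s_1=x+y+z,\quad s_2=x+y+z',\quad s_3=x+y'+z,\quad s_4=x+y'+z'
\]
lie in $\Pi_j$, and $s_1+s_4=s_2+s_3$. In odd characteristic, $u+u'$ and $u^2+u'^2$ determine the unordered pair $\{u,u'\}$. So $s_1\in\{s_2,s_3\}$, which contradicts $z\ne z'$ and $y\ne y'$. By symmetry, no link has a cycle shorter than $6$.

Give every edge length $1$ and make every triangle Euclidean and equilateral. Edges of links then have length $\pi/3$, and cycles in links have length at least $2\pi$. By the link condition and the Cartan--Hadamard theorem, the universal cover of $K_S$ is CAT(0)~\cite[II.5.2, II.5.6, II.4.1].

Let $\alpha^S$ be the tautological cochain of $K_S$. Its product around each triangle of $S$ is trivial. Conversely, a $3$-cycle with trivial product lifts to a $3$-cycle in the universal cover. Edges there are local geodesics and hence geodesics, so the lift is a geodesic triangle with unit sides. By the CAT(0) inequality its angles are at most $\pi/3$. The angle between two edges at a vertex is their distance in the link, truncated at $\pi$. Two sides of the cycle are therefore adjacent in the link, and the cycle bounds a triangle of $S$.
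\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] Every universal $\epsilon$-sparsifier of $K_{\ell,1}$ contains all of its $(n_1/3)^{5/4}$ triangles.
\item[(b)] If $r\le\min\{\ell,1/(4\epsilon)\}$, then every universal $\epsilon$-sparsifier of $K_{\ell,r}$ has more than $\frac r2(n_1/3)^{5/4}$ triangles.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the discrete cost. For (a), suppose that $J$ omits $f$, and take $S=T_1\setminus\{f\}$. Then $\En_J(\alpha^S)=0$ and $\En_K(\alpha^S)=1$, contrary to~\eqref{eq:def}.

For (b), suppose that $J$ has at most $r\ell^5/2$ triangles. For some $j\le r$, the set $S$ of triangles of $T_j$ omitted by $J$ has at least $\ell^5/2$ elements. The cochains $\alpha^S$ and $\alpha^\emptyset$ both have cost $1$ on every triangle of $J$, so
\[
(1-\epsilon)\,r\ell^5\le\En_J(\alpha^\emptyset)=\En_J(\alpha^S)\le(1+\epsilon)\bigl(r-\tfrac12\bigr)\ell^5 .
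\]
This gives $1+\epsilon\le4\epsilon r\le1$, a contradiction.
\end{proof}

A disjoint union of copies of $K_{\ell,1}$ needs all of its $n_1\sqrt\kappa/(3\sqrt2)$ triangles. The dependence on $\kappa$ in Theorem~\ref{thm:main} is thus also optimal. Moreover, deleting any triangle of $K_{\ell,1}$ makes its boundary essential. In the worst case, then, preserving all energies to a fixed accuracy takes only a constant factor more triangles than keeping the inclusion an isomorphism on $\pi_1$.

\subsection{General invariant metrics}

One can define the energy with $\psi(g)=d(g,1)$ for any bi-invariant metric $d$ on $G$, as in~\cite{CL}. At that level of generality no complex can be sparsified substantially.

\begin{proposition}\label{prop:metric}
Let $K$ be connected with unit weights, and let $\epsilon<1/5$. If $J$ satisfies~\eqref{eq:def} for all bi-invariant metrics, then $J$ contains more than half of the triangles of $K$.
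\end{proposition}

\begin{proof}
Let $\alpha$ be the tautological cochain of the $1$-skeleton, with values in a free group. The boundaries of distinct triangles are distinct cyclically reduced closed paths. Their classes are therefore nontrivial and pairwise non-conjugate, even up to inversion. Let $\psi_1$ be the discrete cost. Let $\psi_2$ equal $2$ on the conjugates of the boundaries of omitted triangles and their inverses, and agree with $\psi_1$ elsewhere. Both define bi-invariant metrics, since their nonzero values lie in $\{1,2\}$, and they give $\alpha$ the same energy in $J$. If at least half of the triangles are omitted, the energies in $K$ differ by a factor of at least $3/2$. Then $\frac32(1-\epsilon)\le1+\epsilon$, that is, $\epsilon\ge1/5$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

For graphs, a spectral sparsifier is already universal. For $2$-complexes the two notions have different sizes, $\Theta(n_1)$ and $\Theta(n_1^{5/4})$ at fixed accuracy. Two finer questions remain.

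\para{Dependence on the accuracy.}
Our bounds are $O(n_1^{5/4}/\epsilon^2)$ and, for $\epsilon\ge n_1^{-1/4}$, $\Omega(n_1^{5/4}/\epsilon)$. We have not closed this gap. A natural first step is to decide whether the order of growth in Proposition~\ref{prop:width} is attained by frames that come from groups.

\para{Finite and compact groups.}
Theorem~\ref{thm:main} covers $\Sym(N)$ and $U(N)$ for all $N$, but Theorem~\ref{thm:lower} uses infinite discrete groups. We do not know whether the exponent $5/4$ is optimal for permutations or unitary matrices alone. If $\pi_1(K_S)$ is sofic, then the triangle costs of $\alpha^S$ are limits of triangle costs of permutation-valued cochains. If it is hyperlinear, the same holds with unitary cochains. A bound $o(n_1^{5/4})$ for either family would therefore show that one of these explicit CAT(0) groups is not sofic or not hyperlinear, respectively.

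\appendix
\section{Complexity}
\label{sec:complexity}

We show that one iteration of Algorithm~\ref{alg} takes polynomial time when the weights are rational. Inside the loop, $t^{-1/2}\le\eta<1$.

\para{Optimizing over frames.}
The Gram matrices of frames are the positive semidefinite matrices, of order at most $n_2+n_1\kappa$, that satisfy the homogeneous linear equations~\eqref{eq:flip}. The identity matrix satisfies these equations. By the translation described in Section~\ref{sec:algorithm}, every point of $Q=\{a\in\Cone(F,w):\|a\|_1\le1\}$ comes from a frame whose vectors have squared norm at most $4n_0^2/\min_fw_f$.

Thus $Q$ is a linear image of the feasible set of a bounded semidefinite program. Within the solution space of the equations, that set contains a ball around a small multiple of the identity. Its inner and outer radii have polynomial bit length. The ellipsoid method~\cite{GLS} therefore maximizes a linear function over $Q$ to additive error $\gamma$, in time polynomial in the input length and $\log(1/\gamma)$.

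\para{Finding the update.}
Maximizing $\pm\langle s,a\rangle$ over $a\in Q$ gives a weak membership oracle for $P=P(F,w)$. We have $[-\eta,\eta]^F\subset P\subset[-1,1]^F$. For a convex body with known inner and outer balls, weak membership yields weak linear optimization in polynomial time~\cite[Section 4.3]{GLS}.

Put $\lambda=\theta\eta/(4t)$. Run the optimization to a sufficiently small inverse polynomial accuracy, multiply the result by $1-\lambda$, and round each coordinate to $O(\log n_2)$ bits. The output lies in $P$, because $(1-\lambda)P+\lambda[-\eta,\eta]^F\subset P$. The scaling loses at most $\lambda t=\theta\eta/4$ in the objective, so the tolerance $\theta\eta$ is met. This accuracy requires only the first $O(\log n_2)$ bits of each $\xi_f$. Each successful iteration adds $O(\log n_2)$ bits to each weight, so the weights have polynomial length throughout.

\end{document}
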